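# ORACLES FOR TOTAL Σ₂ᵖ SEARCH ARE NECESSARY AND SUFFICIENT FOR EXACT LEARNING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Köbler and Lindner proved that an oracle in $\Sigma_2^p$ makes every honest representation class of polynomial query complexity learnable in polynomial time. We replace this oracle by the weakest possible one. For equivalence queries, with or without membership queries, an oracle has this property if and only if it solves all total search problems with coNP-verifiable solutions. Such oracles also suffice for membership queries alone. The sets decided by all of them are exactly those in $\Sigma_2^p\cap\Pi_2^p$, so they need not be $\Sigma_2^p$-hard unless the polynomial hierarchy collapses. For membership queries alone, and for learning boolean circuits with equivalence queries, we show that approximate counting is also enough for a deterministic learner.

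*Keywords:* Exact Learning, Total Search Problems, Hashing, Approximate Counting

## 1. Introduction

In Angluin's model of exact learning [2], a class may be learnable with few queries although these queries are hard to compute. The gap can be measured by the oracle that a polynomial-time learner needs in order to close it.

The number of queries is well understood. Polynomial query complexity is characterized through approximate fingerprints for equivalence queries [3, 5], through certificates for equivalence and membership queries [12], and through specifying sets for membership queries [11, 12].

On the computational side, the first general results used oracles in $\Sigma_5^p$ [5] and $\Sigma_4^p$ [12]. Köbler and Lindner [17] lowered the oracle to $\Sigma_2^p$ for all three query types and asked for a lower bound. They later treated general query protocols, where the level of the oracle depends on the protocol, and showed that the level in that general theorem cannot be lowered unless the hierarchy collapses [18]. For membership queries, and for circuits with equivalence queries, a randomized learner needs only an NP oracle [5]. To our knowledge, $\Sigma_2^p$ has remained the best general bound for deterministic learners with the three standard query types.

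Here we improve that bound and, for two of the three types, determine the sufficient oracles exactly. The answer is given by the class $\mathrm{TF}\Sigma_2^p$ of total search problems studied by Kleinberg, Korten, Mitropolsky and Papadimitriou [16]. Every oracle that solves these problems is sufficient for all three query types (Theorems 1, 4 and 6). For the two types that include equivalence queries, no other oracle is sufficient (Theorem 2). The new condition is strictly weaker than $\Sigma_2^p$-hardness unless $\Sigma_2^p=\Pi_2^p$. On the other hand, an NP oracle is insufficient unless $\mathrm{P}^{\mathrm{NP}}=\Sigma_2^p\cap\Pi_2^p$, which is a lower bound of the kind requested in [17].

We also show that approximate counting suffices to learn circuits with equivalence queries (Theorem 3), and to learn every honest polynomial-query class with membership queries (Theorem 6). In these two cases the $\Sigma_2^p$ oracle can therefore be replaced by a promise problem in SBP, a subclass of AM [4]. Conversely, every oracle sufficient for membership queries decides the symmetric alternation class $\mathrm{S}_2^p$ (Theorem 7). The closest work here is by Chakaravarthy and Roy [7] and by Hirsch and Volkovich [14], who decide $\mathrm{S}_2^p$ with promise oracles in AM and in SBP, respectively.

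## 2. Preliminaries

We follow the terminology of [17] and code all objects over $\Sigma=\{0,1\}$. The empty string is $\lambda$. Tuples $\langle\cdots\rangle$ are coded injectively by nonempty strings in a standard way. Polynomial bounds are nondecreasing and at least 1.

A *representation class* $\mathcal R$ consists of a set $R\subseteq\Sigma^*$ and a map $\mu$ that assigns a *concept* $\mu(r)\subseteq\Sigma^*$ to each $r\in R$. We put $r(x)=1$ if $x\in\mu(r)$, and $r(x)=0$ otherwise. The *size* $|c|$ of a concept is the length of its shortest representation. The class is *honest* if membership in $R$ and the value $r(x)$ are computable in polynomial time.

Let $R_n=R\cap\Sigma^{\le n}$. For a finite sample $S\subseteq\Sigma^*\times\{0,1\}$ and a set $V\subseteq R$, write

$$R_n(S)=\{r\in R_n: r(x)=b\text{ for all }(x,b)\in S\},\qquad V_{x,b}=\{r\in V:r(x)=b\}.$$

A learner has to halt with a representation in $R$ of an unknown target concept $c$. A *membership query* $MQ(x)$ returns $c(x)$. An *equivalence query* $EQ(h)$, where $h\in R$, returns "Yes" if $\mu(h)=c$, and otherwise an arbitrary counterexample $x$ with $h(x)\ne c(x)$. Each query costs its length plus one.

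The learner has *polynomial query complexity* if, at every moment, the total cost is at most $p(|c|,l)$. Here $p$ is a polynomial and $l$ is the length of the longest counterexample so far. It runs in *polynomial time* if its time obeys such a bound. Learners are deterministic unless stated otherwise.

A learner with membership queries alone receives $1^m$ for some $m\ge|c|$, and its bounds have the form $p(m)$. The characterization by specifying sets presupposes such an input. Without it, no finite number of queries separates $\emptyset$ from all the concepts $\{0^k\}$.

**Definition 1** *A relation $W$ belongs to $\mathrm{TF}\Sigma_2^p$ if $W\in\mathrm{coNP}$, the length of $y$ is polynomially bounded in $|u|$ for $(u,y)\in W$, and every $u$ has a* solution, *that is, a $y$ with $(u,y)\in W$. An oracle $A$* solves *$W$ if a solution for each $u$ can be computed in polynomial time relative to $A$. It* solves $\mathrm{TF}\Sigma_2^p$ *if it solves every such $W$.*

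We say that $A$ *approximates* $\#\mathrm P$ if for each $f\in\#\mathrm P$ there is a function $g$, computable in polynomial time relative to $A$, such that for all $u$ and $e\ge1$,

$$f(u)\le g(u,1^e)\le(1+1/e)f(u).$$

A $\Sigma_2^p$-complete set solves $\mathrm{TF}\Sigma_2^p$ by prefix search, and it approximates $\#\mathrm P$ by [21]. Every set consistent with the complete promise problem for SBP also approximates $\#\mathrm P$ [13, Lemma 3.4].

Both kinds of oracle allow us to decide NP, and hence to find NP witnesses. For the first kind, use the total problem whose solutions are the satisfying assignments of a circuit, or the word "none" if it is unsatisfiable. For the second, observe that $g$ vanishes exactly when $f$ does.

**Definition 2** *An oracle $A$ is* sufficient *for a query type if every honest class that is polynomial-query learnable with this type is polynomial-time learnable with the same type relative to $A$.*

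## 3. Certifying Progress

The learners of [17] start each round by estimating the number of remaining candidates from above and from below. We should not expect total search to provide such estimates. They decide SBP, which lies outside $\Sigma_2^p$ relative to some oracle [4]; compare Theorem 5.

Our learner therefore never finds out how many candidates remain. It holds a certificate for an upper bound, which may be far too large. In each round it searches for a query together with a certificate for a smaller bound that holds after every relevant answer. The old certificate guarantees that this search has a solution.

The certificates use Sipser's hashing [20], applied to a Cartesian power as in [21] and to many sets at once as in [17, 19]. Jeřábek [15] uses similar one-sided bounds for counting in bounded arithmetic.

Fix integers $n,d,D\ge1$ and put $N=n+1$. Identify $r\in\Sigma^{\le n}$ with the $N$-bit string $r10^{n-|r|}$. Let $j$ be the least positive integer with $(4/3)^j\ge2(D+Ndj+1)$, and set

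$$t=dj,\qquad s=D+Nt+1,\qquad I=Nd.$$

These numbers are polynomially bounded in $n,d,D$, and $(3/4)^js\le1/2$. For $X\subseteq\Sigma^{\le n}$ we view $X^t$ as a set of vectors of length $Nt$ over $\mathrm{GF}(2)$.

**Definition 3** *For $1\le i\le I$, a* certificate of level $i$ *is a sequence $(H_1,\dots,H_s)$ of matrices over $\mathrm{GF}(2)$ with $ij$ rows and $Nt$ columns. A* refutation *of it for $X$ consists of vectors $a,b_1,\dots,b_s\in X^t$ with $b_k\neq a$ and $H_kb_k=H_ka$ for all $k$. The only certificate of level $0$ is $\lambda$, and its refutations for $X$ are the elements of $X$. A certificate is* valid *for $X$ if it has no refutation for $X$.*

Since $Ij=Nt$, the sequence $w_{\rm top}$ of $s$ identity matrices is a certificate of level $I$. It is valid for every $X$.

**Lemma 1** *Suppose that some certificate of level $i\ge1$ is valid for $V\subseteq\Sigma^{\le n}$. Let $\mathcal X$ be a family of at most $2^D$ subsets of $\Sigma^{\le n}$, each of cardinality at most $(1-1/d)|V|$. Then a single certificate of level $i-1$ is valid for all $X\in\mathcal X$.*

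**Proof.** By validity, each $a\in V^t$ has an index $k$ such that no other element of $V^t$ has the image $H_ka$ under $H_k$. Mapping $a$ to $(k,H_ka)$ for the least such $k$ is injective. Thus $|V|^t\le s2^{ij}$. As $(1-1/d)^d<3/8$, every $X\in\mathcal X$ satisfies

$$|X|^t\le(3/8)^j\,s\,2^{ij}=(3/4)^j\,s\,2^{(i-1)j}\le2^{(i-1)j-1}.$$

If $i=1$, all these sets are empty and $\lambda$ is valid for them.

If $i>1$, choose $s$ matrices with $(i-1)j$ rows uniformly and independently. Fix $X\in\mathcal X$ and $a\in X^t$. Under one random matrix, a given $b\ne a$ collides with $a$ with probability $2^{-(i-1)j}$. So some $b\in X^t\setminus\{a\}$ collides with $a$ with probability at most $1/2$. This happens for all $s$ matrices with probability at most $2^{-s}$. There are at most $2^{D+Nt}=2^{s-1}$ pairs $(X,a)$, so some choice of matrices has no refutation for any $X\in\mathcal X$. □

Next we need a query that shrinks the candidate set. The following adversary argument goes back to Angluin [3]; see also [10]. We apply it directly to representations.

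**Lemma 2** *Let $M$ learn $\mathcal R$ with query bound $p$, using equivalence queries and possibly membership queries. Let $n\ge1$, $q=p(n,n)+n$ and $d=2q$. For every nonempty $V\subseteq R_n$, one of the following holds.*

*(i) Some $h\in R_q$ satisfies $|V_{x,1-h(x)}|\le(1-1/d)|V|$ for all $x\in\Sigma^{\le n}$.*

*(ii) $M$ uses membership queries, and some $x\in\Sigma^{\le q}$ satisfies $|V_{x,b}|\le(1-1/d)|V|$ for both $b=0$ and $b=1$.*

**Proof.** Assume that both fail. Then each query of $M$ of length at most $q$ has an answer that is correct for all but fewer than $|V|/d$ members of $V$. For an equivalence query, this answer is a counterexample of length at most $n$. Run $M$ with these answers, and say that $r\in V$ *survives* while all answers are correct for $\mu(r)$.

After at most $q$ answers, more than half of $V$ survives. The run so far is therefore a legal run for a target of size at most $n$, with $l\le n$. Hence the next query, if there is one, has length at most $q$, and there is no $(q+1)$-st query.

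So $M$ halts while more than half of $V$ survives. Its output is correct for every survivor, so all survivors represent the same concept. Any survivor $h$ then satisfies $|V_{x,1-h(x)}|<|V|/2$ for all $x$. This gives (i), a contradiction. □

For the results on approximate counting we use the method of conditional expectations with approximate averages, as Hirsch and Volkovich do in [13, 14].

**Lemma 3** *Let $A$ approximate $\#\mathrm P$. Suppose we are given circuits that decide a nonempty set $Y\subseteq\Sigma^k$, $k\geq 1$, and a set $E\subseteq\Sigma^k\times\Sigma^{k'}$. Let $G(y)=|\{z:(y,z)\in E\}|$, and let $\bar G$ be the average of $G$ on $Y$. In polynomial time relative to $A$ we can find $y,y'\in Y$ with $G(y)\le2\bar G$ and $G(y')\ge\bar G/2$.*

**Proof.** For a prefix $v$, let $\alpha(v)$ count its extensions in $Y$, and let $\beta(v)$ be the sum of $G$ over them. Both are $\#\mathrm P$ functions. We can therefore test whether $\alpha(v)>0$ and, if so, estimate $\beta(v)/\alpha(v)$ within a factor $\gamma=1+1/(4k)$.

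The ratio at $v$ is a weighted average of the ratios at those of $v0,v1$ that have extensions in $Y$. Among these, move to the one with the smaller estimate. This multiplies the true ratio by at most $\gamma^2$. Starting at $\lambda$, after $k$ steps we reach $y\in Y$ with $G(y)\le\gamma^{2k}\bar G\le2\bar G$. Following the larger estimate gives $y'$ in the same way. □

## 4. Learning with Equivalence Queries

**Theorem 1** *Let $\mathcal R$ be honest and polynomial-query learnable with equivalence queries. There is a problem $W\in\mathrm{TF}\Sigma_2^p$ such that $\mathcal R$ is polynomial-time learnable with equivalence queries relative to every oracle that solves $W$.*

**Proof.** For each $n\geq 1$, take $q$ and $d$ from Lemma 2, and use certificates with parameters $n$, $d$ and $D=n+1$. An instance of $W$ is a tuple $\langle1^n,S,i,w\rangle$, where $S$ is a sample and $w$ is a certificate of level $i$. With $V=R_n(S)$, it has the following solutions, each tagged with its kind.

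(a) Any refutation of $w$ for $V$.

(b) The word "empty", provided that $V=\emptyset$.

(c) If $i\ge1$, any pair $(h,w')$ such that $h\in R_q$ and $w'$ is a certificate of level $i-1$ that is valid for $V_{x,1-h(x)}$ for every $x\in\Sigma^{\le n}$.

Malformed instances have the solution $\lambda$.

All solutions have polynomial length. By honesty, (a) can be checked in polynomial time and (b) in coNP. Condition (c) says that there is no $x$ with a corresponding refutation, so it is in coNP too.

To see that $W$ is total, suppose that an instance has no solution of kind (a) or (b). Then $w$ is valid for the nonempty set $V$, which forces $i\ge1$. Lemma 2 supplies $h$, and Lemma 1 supplies $w'$ for the fewer than $2^D$ sets $V_{x,1-h(x)}$. Hence $W\in\mathrm{TF}\Sigma_2^p$.

The learner is shown in Figure 1. We call one pass through its outer loop a *phase*.

```
for k = 0, 1, 2, ... do
    let r be the k-th string in length-lexicographic order
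    if r ∈ R and EQ(r) = "Yes" then output r and halt
    n ← 2^k;  S ← ∅;  i ← I;  w ← w_top
    loop
        obtain a solution of W for ⟨1^n, S, i, w⟩
        if it is "empty" then exit loop
        let (h, w') be the solution
        if EQ(h) = "Yes" then output h and halt
        let x be the counterexample
        if |x| > n then exit loop
        S ← S ∪ {(x, 1 − h(x))};  i ← i − 1;  w ← w'
    endloop
endfor
```

Fig. 1. Learning by total search

Throughout a phase, $w$ is a certificate of level $i$ that is valid for $R_n(S)$. This is true of $w_{\rm top}$ and is preserved by (c). Consequently a solution of kind (a) is never returned, and at level 0 the only solution is "empty". A phase thus asks at most $I+1=2q(n+1)+1$ queries and takes time polynomial in $n$ and $l$.

Let $c$ be the target. If a phase ends with "empty", then $|c|>n$, since $S$ is labelled according to $c$. If it ends with a long counterexample, then $l>n$. So $n\le2\max\{|c|,l,1\}$ at all times, and the time used is always polynomial in $|c|$ and $l$.

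Every output has been confirmed by the teacher. The first query of each phase ensures that the learner halts even if the counterexamples keep growing, because some phase starts with a representation of $c$. □

The converse holds even if the efficient learner is also given membership queries. Its proof simulates the teacher, a method known from [1, 22]. We build a class whose query complexity is small because the given search problem is total.

**Theorem 2** *For every $W\in\mathrm{TF}\Sigma_2^p$ there is an honest class $\mathcal R_W$ with the following properties.*

*(i) $\mathcal R_W$ is polynomial-query learnable with at most two equivalence queries.*

*(ii) If $\mathcal R_W$ is polynomial-time learnable with equivalence and membership queries relative to $A$, then $A$ solves $W$.*

**Proof.** Choose a polynomial $e$ and a polynomial-time predicate $B$ such that $(u,y)\in W$ if and only if $|y|\le e(|u|)$ and $B(u,y,z)=1$ for all $z$ with $|z|\le e(|u|)$. The class has three kinds of representations.

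- The string $\lambda$ represents $\emptyset$.
- If $a$ is a satisfying assignment of the circuit $\varphi$, then $\langle0,\varphi,a\rangle$ represents $\{\langle0,\varphi\rangle\}$.
- If $|y|\le e(|u|)$, then $\langle1,u,y\rangle$ represents
$$\{\langle1,u\rangle\}\cup\{\langle2,u,y,z\rangle:|z|\le e(|u|),\ B(u,y,z)=0\}.$$

This class is honest. The representations of $\{\langle1,u\rangle\}$ are exactly the strings $\langle1,u,y\rangle$ with $(u,y)\in W$.

For (i), the learner first asks $EQ(\lambda)$. A counterexample $\langle0,\varphi\rangle$ determines the target, and exhaustive search finds a representation of it. A counterexample $\langle2,u,y,z\rangle$ shows that $\langle1,u,y\rangle$ represents the target. On the counterexample $\langle1,u\rangle$, the learner finds a solution $y^*$ for $u$ by exhaustive search and asks $EQ(\langle1,u,y^*\rangle)$. This hypothesis is a subset of the target. So either it is correct, or the counterexample has the form $\langle2,u,y,z\rangle$ and determines the target. Both queries have length polynomial in $l$.

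For (ii), let $M^A$ be a polynomial-time learner. We first use it to find satisfying assignments. Given $\varphi$, run $M^A$ and answer membership queries according to $\{\langle0,\varphi\rangle\}$. Stop as soon as a representation $\langle0,\varphi,a\rangle\in R$ appears as a hypothesis or as the output. Answer all other equivalence queries with $\langle0,\varphi\rangle$.

If $\varphi$ is satisfiable, this is a legal run in which $|c|$ and $l$ are polynomial in $|\varphi|$. It therefore produces a satisfying assignment within a fixed polynomial time bound. If none appears within that bound, $\varphi$ is unsatisfiable. Hence NP search problems can be solved in polynomial time relative to $A$.

Now, given $u$, run $M^A$ on the target $\{\langle1,u\rangle\}$. By totality this concept belongs to the class and has size polynomial in $|u|$. Membership queries are answered directly. For a hypothesis $\langle1,u,y\rangle$ with the given $u$, use $A$ to search for $z$ with $|z|\le e(|u|)$ and $B(u,y,z)=0$. Return $\langle2,u,y,z\rangle$ if there is one, and "Yes" otherwise. For any other hypothesis return $\langle1,u\rangle$.

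All answers are correct and have length polynomial in $|u|$. So in polynomial time the learner outputs a representation of the target, and this representation contains a solution for $u$. □

For boolean circuits a different oracle also works. Bshouty et al. [5] use a majority of randomly sampled candidates as the hypothesis. We select the sample deterministically, using a high moment to control all counterexamples with a single count.

**Theorem 3** *If $A$ approximates $\#\mathrm P$, then boolean circuits are polynomial-time learnable with equivalence queries relative to $A$.*

**Proof.** A circuit with $n$ inputs represents a subset of $\Sigma^n$. A first query for the empty concept either succeeds or reveals $n$. For a size bound $m$, let $V$ be the set of descriptions of length at most $m$ of $n$-input circuits that are consistent with the counterexamples so far. Using $A$ we can test whether $V$ is empty. Suppose it is not.

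Put $k=3(n+2)$. For $\rho\in V^{2k}$, let $h_\rho$ be a circuit of polynomial size that accepts when at least $k$ members of $\rho$ accept. Define

$$G(\rho)=\sum_{x\in\Sigma^n}|V_{x,1-h_\rho(x)}|^k.$$

This counts the tuples $(x,r_1,\dots,r_k)$ in which every $r_i\in V$ disagrees with $h_\rho$ on $x$. After padding descriptions to equal length, Lemma 3 applies with $Y=V^{2k}$.

Fix $x$. Let $b$ be a minority value on $x$, taken by a fraction $\pi\le1/2$ of $V$. If $h_\rho(x)=b$, then at least $k$ members of $\rho$ take the value $b$. For uniform $\rho$ this has probability at most

$$\sum_{i=k}^{2k}\binom{2k}{i}\pi^i(1-\pi)^{2k-i}\le\bigl(4\pi(1-\pi)\bigr)^k.$$

The fraction of $V$ that disagrees with $h_\rho$ on $x$ is $1-\pi$ if $h_\rho(x)=b$, and $\pi$ otherwise. The expected $k$-th power of this fraction is therefore at most

$$\pi^k+\bigl(4\pi(1-\pi)^2\bigr)^k\le2\,(16/27)^k,$$

because $4\pi(1-\pi)^2$ is largest at $\pi=1/3$. Summing over $x$ and applying Lemma 3, we find $\rho$ with $G(\rho)\le2^{n+2}(16/27)^k|V|^k$. For every $x\in\Sigma^n$ it follows that

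$$|V_{x,1-h_\rho(x)}|\le2^{1/3}\cdot\tfrac{16}{27}\,|V|<\tfrac34|V|.$$

The learner asks $EQ(h_\rho)$ and repeats. After $O(m)$ queries it has succeeded or $V$ is empty. It starts with $m=1$ and doubles $m$ whenever $V$ is empty, which happens only while $m<|c|$. It uses $O(|c|)$ queries in total, and time polynomial in $|c|$ and $n=l$. □

## 5. Learning with Membership and Equivalence Queries

**Theorem 4** *Every oracle that solves $\mathrm{TF}\Sigma_2^p$ is sufficient for equivalence and membership queries.*

**Proof.** Define $W$ as in Theorem 1, with one more kind of solution.

(d) If $i\ge1$, any pair $(x,w')$ such that $x\in\Sigma^{\le q}$ and $w'$ is a certificate of level $i-1$ that is valid for both $V_{x,0}$ and $V_{x,1}$.

This condition is in coNP. If there is no solution of kind (a) or (b), then $i\ge1$ and one of the two cases of Lemma 2 holds. By Lemma 1, the first case gives a solution of kind (c) and the second gives one of kind (d). So $W$ is total.

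On a solution of kind (d), the learner of Figure 1 adds $(x,MQ(x))$ to $S$, decreases $i$ by one and replaces $w$ by $w'$. The certificate remains valid for $R_n(S)$. The bound on the length of a phase and the reasons for ending a phase are unchanged, so the analysis of Theorem 1 applies. □

Theorems 1, 2 and 4 give our main result.

**Corollary 1** *For every oracle $A$, the following statements are equivalent.*

*(i) $A$ solves $\mathrm{TF}\Sigma_2^p$.*

*(ii) $A$ is sufficient for equivalence queries.*

*(iii) $A$ is sufficient for equivalence and membership queries.*

To compare this with the bound of [17], we determine which sets such an oracle is forced to decide. The proof is a finite extension argument of the kind used for promise problems by Grollmann and Selman [9].

**Theorem 5** *A set $L$ belongs to $\mathrm P^A$ for every $A$ that solves $\mathrm{TF}\Sigma_2^p$ if and only if $L\in\Sigma_2^p\cap\Pi_2^p$.*

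**Proof.** If $L\in\Sigma_2^p\cap\Pi_2^p$, every string has a coNP-verifiable witness either for membership or for nonmembership. Finding such a witness, tagged with its kind, is a problem in $\mathrm{TF}\Sigma_2^p$, and the tag decides $L$.

Now let $L\notin\Sigma_2^p\cap\Pi_2^p$. List the problems in $\mathrm{TF}\Sigma_2^p$ as $W_1,W_2,\dots$, not necessarily effectively, and the clocked polynomial-time oracle machines as $M_1,M_2,\dots$. The strings $\langle k,u,v\rangle$ form *column* $k$ of the oracle.

A *condition* assigns problems in $\mathrm{TF}\Sigma_2^p$ to finitely many columns and declares finitely many other columns blank. It also fixes, for finitely many pairs $(k,u)$ with $k$ assigned, a solution $y_{k,u}$ for $u$ of the problem in column $k$. A *completion* chooses such solutions for all remaining pairs with $k$ assigned. It defines the oracle

$$\{\langle k,u,v\rangle:k\text{ is assigned and }v\text{ is a prefix of }y_{k,u}\}.$$

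Start with the empty condition. At stage $e$, we claim that $M_e$ fails to decide $L$ relative to some completion of the current condition.

Suppose not. On a given input, guess a table of values $y_{k,u}$ that extends the finitely many fixed values and covers all queries of $M_e$ to assigned columns. Simulate $M_e$ using the table, and check in coNP that all entries are solutions. Only finitely many problems are involved, so a table of polynomial size suffices. A correct table exists, and every correct table extends to a completion by totality. Hence every correct table gives the right answer about $L$. This puts both $L$ and its complement in $\Sigma_2^p$, a contradiction.

Take a completion and an input on which $M_e$ errs. Fix the solutions consulted in that computation, and declare blank all unassigned columns that it queries. Then assign $W_e$ to a column that is neither assigned nor blank. This ends stage $e$.

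After all stages, choose the remaining solutions arbitrarily. The resulting oracle $A$ solves every $W_e$ by prefix queries. It preserves all the erroneous computations, so $L\notin\mathrm P^A$. □

**Corollary 2** *The following hold for equivalence queries, with or without membership queries.*

*(i) Unless $\Sigma_2^p=\Pi_2^p$, some sufficient oracle is not $\Sigma_2^p$-hard under polynomial-time Turing reductions.*

*(ii) If an oracle in NP is sufficient, then $\mathrm P^{\mathrm{NP}}=\Sigma_2^p\cap\Pi_2^p$.*

*(iii) If every honest polynomial-query class has a zero-error randomized learner with an NP oracle and expected polynomial time, then $\mathrm{ZPP}^{\mathrm{NP}}=\Sigma_2^p\cap\Pi_2^p$.*

**Proof.** Parts (i) and (ii) follow from Corollary 1 and Theorem 5, where for (i) we take $L$ to be $\Sigma_2^p$-complete. For (iii), apply the second simulation in the proof of Theorem 2 to the randomized learner, using the NP oracle to search for $z$. This solves each $W\in\mathrm{TF}\Sigma_2^p$ with zero error in expected polynomial time. The first paragraph of the proof of Theorem 5 gives the conclusion. □

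## 6. Learning with Membership Queries

Let $\mathcal R$ be honest, and let $M$ learn it with membership queries and query bound $p$. For a size bound $m$ put $q=p(m)$. If two members of $R_m$ agree on $\Sigma^{\le q}$, then $M$ has the same run on both, so they represent the same concept.

We measure progress by the pairs of candidates that still have to be told apart, as is done in active learning [8]. Define

$$Z(S)=\{(r,r')\in R_m(S)^2:r(x)\neq r'(x)\text{ for some }x\in\Sigma^{\le q}\}.$$

Membership in $Z(S)$ is an NP predicate. If $S$ is labelled by the target and $Z(S)=\emptyset$, then every member of $R_m(S)$ represents the target.

For $x\in\Sigma^{\le q}$, let $F(x)$ count the pairs $(r,r')\in R_m(S)^2$ with $r(x)\ne r'(x)$. Either answer to $MQ(x)$ removes all these pairs from $Z(S)$.

**Lemma 4** *For every sample $S$, some $x\in\Sigma^{\le q}$ satisfies $F(x)\ge|Z(S)|/(2q)$.*

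**Proof.** Let $V=R_m(S)$. Run $M$ on $1^m$, answering each query by a majority value of $V$, until $M$ halts or no member of $V$ agrees with all the answers. Each query is asked in a legal run. So the set $Q$ of queries lies in $\Sigma^{\le q}$ and has at most $q$ elements.

The members of $V$ that agree with all answers, if there are any, represent the same concept. Thus every pair in $Z(S)$ has a component that disagrees with the answer to some $x\in Q$. Let $\nu(x)\le|V|/2$ be the number of members of $V$ that disagree with the answer to $x$. Since $F(x)=2\nu(x)(|V|-\nu(x))\ge\nu(x)|V|$, we obtain

$$|Z(S)|\le\sum_{x\in Q}2\nu(x)|V|\le2\sum_{x\in Q}F(x)\le 2q\max_{x\in\Sigma^{\le q}}F(x).\qquad\square$$

**Theorem 6** *An oracle $A$ is sufficient for membership queries if (i) it solves $\mathrm{TF}\Sigma_2^p$, or (ii) it approximates $\#\mathrm P$. In both cases a class with query bound $p(m)$ is learned with $O(m\,p(m))$ queries.*

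**Proof.** Assume $m\geq 1$. It is enough to collect a sample $S$ with $Z(S)=\emptyset$, since a member of $R_m(S)$ can then be found by NP search.

(i) Code pairs from $R_m$ by strings of length $n=2m+2$. Use certificates with parameters $n$, $d=2q$ and $D=1$. Consider the search problem whose instance $\langle1^m,S,i,w\rangle$, with $w$ of level $i$, has the following solutions.

- Any refutation of $w$ for $Z(S)$, together with NP witnesses that the pairs occurring in it belong to $Z(S)$.
- The word "empty", provided that $Z(S)=\emptyset$.
- If $i\ge1$, any pair $(x,w')$ such that $x\in\Sigma^{\le q}$ and $w'$ is a certificate of level $i-1$ that is valid for both $Z(S\cup\{(x,0)\})$ and $Z(S\cup\{(x,1)\})$.

Malformed instances again have the solution $\lambda$. For a set in NP, the existence of a refutation is an NP statement, so all three conditions are in coNP. If there is no solution of the first two kinds, then $w$ is valid and $i\ge1$, and Lemmas 4 and 1 give a solution of the third kind. So the problem is in $\mathrm{TF}\Sigma_2^p$.

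The learner starts with $S=\emptyset$, $i=I$ and $w=w_{\rm top}$. On a solution $(x,w')$, it adds $(x,MQ(x))$ to $S$ and continues with $i-1$ and $w'$. The certificate is always valid, so "empty" is returned after at most $I=2q(2m+3)$ queries.

(ii) Use $A$ to test whether $Z(S)$ is empty. If it is not, apply Lemma 3 to the function $G(x)=F(x)^{q+2}$ on $\Sigma^{\le q}$, with strings padded to equal length. This function counts $(q+2)$-tuples of pairs separated by $x$. Since $|\Sigma^{\le q}|<2^{q+1}$, we obtain $x$ with

$$F(x)^{q+2}\ge2^{-(q+2)}\max_{x'}F(x')^{q+2}.$$

By Lemma 4, $F(x)\ge|Z(S)|/(4q)$. The learner adds $(x,MQ(x))$ to $S$ and repeats. Each query multiplies $|Z(S)|$ by at most $1-1/(4q)$, and initially $|Z(S)|<2^{2m+2}$. So $O(mq)$ queries suffice. □

For the lower bound, recall that $L\in\mathrm S_2^p$ if each input can be mapped in polynomial time to a circuit $\varphi(y,z)$, with $|y|=|z|\geq 1$, such that $\exists y\,\forall z\ \varphi(y,z)=1$ for inputs in $L$ and $\exists z\,\forall y\ \varphi(y,z)=0$ for all other inputs. We force the queries of a learner to contain a collectively irrefutable certificate in the sense of [6, 7].

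**Theorem 7** *If $A$ is sufficient for membership queries, then $\mathrm S_2^p\subseteq\mathrm P^A$.*

**Proof.** We use descriptions of circuits that list all their inputs. For a circuit $\varphi$ let

$$c_\varphi=\{\langle0,i,b\rangle:\text{the description of }\varphi\text{ has an }i\text{-th bit, and it equals }b\}.$$

First consider the honest class in which $\langle\varphi,a\rangle$ is a representation of $c_\varphi$ whenever $a$ satisfies $\varphi$. It is polynomial-query learnable, since $2m$ queries reveal $\varphi$. Running a polynomial-time learner on $c_\varphi$, with a clock and a suitable polynomial size bound, yields a satisfying assignment whenever there is one. Thus $\mathrm{NP}\subseteq\mathrm P^A$.

Now let $\varphi(y,z)$ be any circuit with $|y|=|z|=k\ge1$. Say that $v'=(y',z')$ *covers* $v=(y,z)$ if $\varphi(y',z)=1$ or $\varphi(y,z')=0$. Of any two pairs, equal or not, at least one covers the other. By averaging, every nonempty set of pairs has a member that covers at least half of it. Choosing such members repeatedly gives a set $K$ of at most $2k+1$ pairs that together cover all pairs.

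Define a second honest class. The string $\langle0,\varphi\rangle$ represents $c_\varphi$, and for $v\in\Sigma^{2k}$ the string $\langle1,\varphi,v\rangle$ represents

$$c_{\varphi,v}=c_\varphi\cup\{\langle1,v',i,b\rangle:v'\text{ covers }v\text{ and the }i\text{-th bit of }v\text{ is }b\}.$$

A learner with unlimited time reads $\varphi$, computes $K$, and asks all $\langle1,v',i,b\rangle$ with $v'\in K$, $1\le i\le2k$ and $b\in\{0,1\}$. If all these answers are 0, the target is $c_\varphi$. Otherwise they spell out $v$. So the class is polynomial-query learnable, and it has a polynomial-time learner relative to $A$.

Run that learner on $c_\varphi$, with a polynomial size bound large enough for $c_\varphi$ and all $c_{\varphi,v}$. Let $K'$ be the set of pairs $v'$ that occur in its queries $\langle1,v',i,b\rangle$. If some $v$ were not covered by $K'$, the learner would have the same run on $c_{\varphi,v}$. But $c_{\varphi,v}\ne c_\varphi$, because $v$ covers itself. Hence $K'$ covers all pairs.

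Finally, let $\varphi$ come from an input to $L\in\mathrm S_2^p$. Accept if for every $z$ there is a pair $(y',z')\in K'$ with $\varphi(y',z)=1$. This is a coNP test, so $A$ can perform it. For an input outside $L$, some $z$ has $\varphi(y,z)=0$ for all $y$, and the test fails. For an input in $L$, choose $y^*$ with $\varphi(y^*,z)=1$ for all $z$. Each pair $(y^*,z)$ is covered by some $(y',z')\in K'$, and this forces $\varphi(y',z)=1$. So the test succeeds. □

Theorems 6 and 7 together imply that $\mathrm S_2^p$ can be decided with approximate counting. Theorem 6(ii) is therefore a generalization of that result of [14].

For membership queries alone, our upper and lower bounds do not meet. It remains open to describe the sufficient oracles for this query type exactly, as Corollary 1 does for the other two.
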